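\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\rule{1ex}{1ex}\par\medskip}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{{\rm d}}

\begin{document}
\title{Sharp bounds on the value of revising the output rate of an exhaustive L\'evy storage process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a storage process which is fed by a non-deterministic subordinator with finite variance, is switched on at a stopping time and is switched off when it empties. There are setup costs and linear holding and capacity costs. While the output is on, its rate lies between the mean input rate and a given maximum. Jacobovic and Kella found the best policy which holds the rate fixed during each on period. We determine how far it can be improved. As the setup cost grows, its cost is asymptotically $\sqrt2$ times the optimal dynamic cost, and over M/G/1 queues this ratio is unbounded. In contrast, two revisions of the rate per cycle always secure half of what dynamic control saves over working at the maximal rate. For every $k$ we find the exact worst-case fraction secured by $k$ revisions. It is the same for every such input, it is given by a cubic recursion, and its distance from one is asymptotic to $27/k^2$. The main tool is a concavity property of the twice integrated scale function.
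\end{abstract}

\bigskip
\noindent{\bf AMS Subject Classification (MSC2020):} 60K25, 90B22, 60G51, 93E20.

\section{Introduction}
Jacobovic and Kella \cite{JK} study a storage system with subordinator input whose cycles consist of an off period, during which work accumulates, and an on period, which lasts until the system is empty. The operator picks an output rate when the on period starts and must keep it to the end. They find the rule which minimizes the steady-state holding, setup and capacity cost. Their rule cannot be improved within its class, so it is natural to ask what the commitment to one rate costs, and how much of it has to be given up in order to recover the loss.

Let $C_k$ be the optimal cost when the rate may be revised $k$ times per on period, always staying between the mean input rate $\rho$ and a maximal rate $r$. Thus $C_0$ is the optimum of \cite{JK}. Let $C_\infty$ be the optimal cost under unrestricted dynamic control with the same range of rates, and let $\bar C$ be the cost of always using the rate $r$. Our main result is that for \emph{every} non-deterministic subordinator with finite variance,
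\begin{equation}\label{eq:intro}
\inf\frac{\bar C-C_k}{\bar C-C_\infty}=\beta_{\lfloor k/2\rfloor}\,,
\end{equation}
where the infimum is over the switch-on rule, the maximal rate and the setup cost. The constants are defined in \eqref{eq:beta} and do not depend on the input:
\[
\beta_0=0\,,\quad\beta_1=\tfrac12\,,\quad\beta_2=3\sqrt3-\tfrac92\approx0.696\,,\quad\beta_3\approx0.795\,,\quad1-\beta_n\sim\frac{27}{4n^2}\,.
\]
The guarantee is achieved with the rates $\rho$ and $r$ alone, while the matching bound covers arbitrary intermediate rates, randomization and dependence on the history. We also show that $C_2\le2C_\infty$, and that the worst case of $C_k/C_\infty$ is $1+\Theta(k^{-2})$. For the policy of \cite{JK}, we show that $C_0/C_\infty\to\sqrt2$ as the setup cost grows with everything else fixed. However, both $C_0/C_\infty$ and $C_1/C_\infty$ are unbounded over M/G/1 queues with vacations. Hence two is the least number of revisions for which a universal guarantee exists.

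The constants $\beta_n$ come from a control problem for Brownian motion. The difficulty in \eqref{eq:intro} is to show that no subordinator, at any scale, is worse than this limit. We deduce this from the fact that the cube root of the twice integrated scale function is concave, with no assumption on the shape of the L\'evy measure.

Section \ref{sec:model} describes the model and reduces the optimization to a scalar equation. Section \ref{sec:concave} proves the concavity property. Section \ref{sec:opt} contains the main theorem and its proof, and Section \ref{sec:examples} gives the two unbounded examples.

\subsection{Related literature}
The closest work is \cite{JK}, whose optimization method is developed in \cite{JK2}. Workload-dependent rate control is classical, see e.g.\ \cite{Doshi,Tijms}, and we claim no novelty for the use of thresholds. Switching to a fast rate above a level and keeping it until the system empties is the $P^M_\lambda$ policy of \cite{Faddy,BKL}. It was recently analyzed for spectrally positive input, including the choice of the level, in \cite{ABKM}. Our policies are hysteretic, as in \cite{Bekker}, but their thresholds depend on the number of revisions left. We are not aware of a worst-case comparison in this literature between a bounded number of revisions and dynamic control.

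Constant-factor comparisons of static and dynamic policies are known for speed scaling \cite{WAT} and for pricing \cite{BE}. The first-order loss from updating a finite-state jump control only on a fine time grid is found in \cite{ZO}. Regarding scale functions, \cite{KRS} proves that the scale function itself is concave under a log-convexity assumption on the L\'evy measure. Without an assumption this fails, e.g.\ for M/D/1. Our substitute rests on the closure of increasing hazard rate distributions under convolution \cite{BMP}. The linearization of a ratio in Lemma \ref{lem:reduction} is the standard one of \cite{Dinkelbach}, and treating finitely many switches as iterated stopping problems is also standard.

\section{Model setup}\label{sec:model}
Let $J$ be a subordinator with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. It has drift $c\ge0$, L\'evy measure $\nu\ne0$ and exponent $\eta(\alpha)=-\log Ee^{-\alpha J_1}$. Denote
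\[
\bar\nu(x)=\nu((x,\infty))\,,\qquad\kappa(x)=\int_x^\infty\bar\nu(y)\dd y\,,\qquad\rho=EJ_1=c+\kappa(0)\,,
\]
and assume throughout that $m\equiv\int_0^\infty\kappa(x)\dd x=\frac12{\rm Var}(J_1)<\infty$. In \cite{JK}, $m$ is written as $\mu\rho$. Let $Z$ be a random variable with density $\kappa/m$.

The off period ends at a stopping time $\tau$ with $E\tau<\infty$ such that $V=J_\tau>0$ a.s.\ and $EV^2<\infty$. Let $\zeta=E\int_0^\tau J_t\dd t/E\tau$. Optional stopping at $\tau\wedge t$ and monotone convergence give
\begin{equation}\label{eq:wald}
EV=\rho E\tau\,,\qquad EV^2=2(\rho\zeta+m)E\tau\,.
\end{equation}
Fix $r\in(\rho,\infty)$. Given a process $R$ with values in $[\rho,r]$ which is progressively measurable with respect to $(\mathcal F_{\tau+t})$, the workload during the on period and the length of this period are
\[
Y_t=J_{\tau+t}-\int_0^tR_s\dd s\,,\qquad T=\inf\{t:Y_t=0\}\,.
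\]
We call $R$ a \emph{policy} if $E\int_0^T(1+Y_t)\dd t<\infty$. With setup cost $K>0$, holding cost rate $h>0$ and capacity cost rate $d>0$, its steady-state cost is
\[
C(R)=\frac{K+h\zeta E\tau+E\int_0^T(hY_t+dR_t)\dd t}{E\tau+ET}\,.
\]
A policy has $k$ \emph{revisions} if there are stopping times $0=\sigma_0\le\dots\le\sigma_k\le\sigma_{k+1}=T$ such that on each $(\sigma_i,\sigma_{i+1}]$ the rate is constant and $\mathcal F_{\tau+\sigma_i}$-measurable. Let $C_k$ be the infimum of $C(R)$ over these policies, let $C_\infty$ be the infimum over all policies, and let $\bar C$ be the cost of $R\equiv r$. A rate $\rho$ which is never revised gives $ET=\infty$, so $C_0$ is exactly the optimal value in \cite{JK}.

It is convenient to put $a=r-\rho$ and $\theta_t=(r-R_t)/a\in[0,1]$, and to define
\[
\cA g(x)=\int_0^\infty[g'(x+y)-g'(x)]\bar\nu(y)\dd y\,,\qquad\cL_\theta g=\cA g-(1-\theta)ag'\,.
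\]
If $g'$ is Lipschitz, then $\cA g(x)=mEg''(x+Z)$. Suppose that $g$ is locally absolutely continuous with a left-continuous density $g'$ of at most linear growth. Then for stopping times $\sigma\le\sigma'\le T$ we have Dynkin's formula
\begin{equation}\label{eq:dynkin}
E\Big[g(Y_{\sigma'})-g(Y_\sigma)-\int_\sigma^{\sigma'}\cL_{\theta_t}g(Y_t)\dd t\,\Big|\,\mathcal F_{\tau+\sigma}\Big]=0\,.
\end{equation}
For $g\in C^1$ this follows from the change of variables formula for paths of finite variation and the compensation formula. In general, approximate $g(x)$ by $n\int_{x-1/n}^xg(y^+)\dd y$ and use dominated convergence.

Let $W$ be the scale function of $\rho t-J_t$. It vanishes on $(-\infty,0)$, and on $[0,\infty)$ it is the continuous function with Laplace transform
\begin{equation}\label{eq:LT}
\hat W(\alpha)=\frac1{\rho\alpha-\eta(\alpha)}=\frac1{\alpha^2\hat\kappa(\alpha)}\,.
\end{equation}
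The two forms of \eqref{eq:LT} say that for $x\ge0$,
\begin{equation}\label{eq:renewal}
(\rho-c)W(x)-W*\bar\nu(x)=1\,,\qquad W*\kappa(x)=x\,.
\end{equation}
Thus $(\rho-c)W$ is a renewal function. In particular, $W$ is positive and nondecreasing on $[0,\infty)$ and $W(x)\sim x/m$ as $x\to\infty$. Define
\[
\Phi(x)=\int_0^{x^+}(x-y)W(y)\dd y\,,\qquad x\in\mathbb R\,,
\]
so that $\Phi'(x)\sim x^2/(2m)$ and $\Phi(x)\sim x^3/(6m)$. The first equation in \eqref{eq:renewal} and its integral give
\begin{equation}\label{eq:APhi}
\cA[\Phi'(y-\cdot)](x)=1_{\{x\le y\}}\,,\qquad\cA[\Phi(y-\cdot)](x)=(y-x)^+\,.
\end{equation}

For $b\in\mathbb R$, define the \emph{gain} of a policy by
\[
\Gamma(R,b)=E\int_0^T\theta_t(b-Y_t)\dd t\,.
\]
Let $\Gamma_k(b)$, $0\le k\le\infty$, be its supremum over the policies which define $C_k$. Note that it does not depend on $K,h,d$.

If a rate $\rho+s$, $0<s\le a$, is used from level $v$ until the system empties, then the mean duration is $v/s$ and the mean area under the workload is $v^2/(2s)+mv/s^2$ (Corollary 1 of \cite{JK}). With $y=1/s-1/a\ge0$, the gain of this stretch is therefore
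\begin{equation}\label{eq:last}
vy\Big(b-\frac ma-\frac v2-my\Big)\le\frac v{4m}\Big[\Big(b-\frac ma-\frac v2\Big)^+\Big]^2\,.
\end{equation}
Equality holds for $y=(b-m/a-v/2)^+/(2m)$, which is the rule of \cite{JK} with $\lambda=b-m/a$. Hence $\Gamma_0(b)$ is the mean of the right side of \eqref{eq:last} at $v=V$.

\begin{lemma}\label{lem:reduction}
Denote $A=rE\tau/a$, $\bar b=\zeta+K/(hA)$ and $\ell(b)=d\rho+h(b+m/a)$. Then
\begin{equation}\label{eq:upper}
\Gamma_\infty(b)\le E[\Phi(b)-\Phi(b-V)]\,.
\end{equation}
For $0\le k\le\infty$, the equation $\Gamma_k(b)=A(\bar b-b)$ has a unique solution $b_k\in(0,\bar b]$, and
\begin{equation}\label{eq:Ck}
C_k=\ell(b_k)\,,\qquad\bar C=\ell(\bar b)\,,\qquad\bar C-C_k=\frac hA\Gamma_k(b_k)\,.
\end{equation}
\end{lemma}

\begin{proof}
The function $g(x)=\Phi(b)-\Phi(b-x)$ is nondecreasing, $g(0)=0$, and $\cA g(x)=-(b-x)^+$ by \eqref{eq:APhi}. Thus $\cL_\theta g(x)+\theta(b-x)\le0$ for every $\theta$, and \eqref{eq:dynkin} gives \eqref{eq:upper}.

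For $g(x)=(bx-x^2/2)/a$ we have $\cL_\theta g(x)=\theta(b-x)-(b+m/a-x)$. Hence
\[
E\int_0^T\Big(b+\frac ma-Y_t\Big)\dd t=\frac{bEV-EV^2/2}a+\Gamma(R,b)\,.
\]
Also, $E\int_0^TR_t\dd t=EJ_{\tau+T}=\rho(E\tau+ET)$. Together with \eqref{eq:wald}, these identities yield
\[
[C(R)-\ell(b)](E\tau+ET)=h[A(\bar b-b)-\Gamma(R,b)]\,.
\]
Taking $R\equiv r$, whose gain is zero, shows that $\bar C=\ell(\bar b)$. Moreover, $C_k<\ell(b)$ if and only if $\Gamma_k(b)>A(\bar b-b)$. The function $\Gamma_k$ is a finite supremum of nondecreasing affine functions, so it is convex, continuous and nondecreasing. It vanishes for $b\le0$. The remaining claims follow.
\end{proof}

\section{A concavity property of the scale function}\label{sec:concave}
We use two known facts. First, for $0<v\le x$, the process $v+J_t-\rho t$ hits zero before exceeding $x$ with probability $W(x-v)/W(x)$ (Theorem 8.1 of \cite{Kyp}). Consequently,
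\begin{equation}\label{eq:logconcave}
x\mapsto W(x-v)/W(x)\ \text{ is nondecreasing on }(0,\infty)\,,\qquad\forall v\ge0\,,
\end{equation}
that is, $W$ is log-concave. Second, if two independent nonnegative random variables have log-concave survival functions, then so does their sum \cite{BMP}.

\begin{theorem}\label{thm:concave}
For every input $J$ as in Section \ref{sec:model}, $\Phi^{1/3}$ is concave on $[0,\infty)$.
\end{theorem}

Since $\Phi(x)\sim x^3/(6m)$, there is no input for which the exponent $1/3$ can be increased.\medskip

\begin{proof}
Let $U$ be the measure on $[0,\infty)$ with distribution function $W$, and let $\Lambda(x)=U*U([0,x])$. Fix $N>0$ and let $S_1,S_2$ be independent with distribution function $W(x\wedge N)/W(N)$. By \eqref{eq:logconcave}, each $N-S_i$ has a log-concave survival function, and hence so does $2N-S_1-S_2$. Since $\Lambda(x)=W(N)^2P(S_1+S_2\le x)$ for $x\le N$ and $N$ is arbitrary, $\Lambda$ is log-concave.

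By \eqref{eq:LT}, the Laplace transforms of $\Lambda$, $\Phi'$ and $3\Phi(x)-x\Phi'(x)$ are, respectively,
\[
\frac1{\alpha^3\hat\kappa^2}\,,\qquad\frac1{\alpha^3\hat\kappa}\,,\qquad\frac3{\alpha^4\hat\kappa}+\Big(\frac1{\alpha^3\hat\kappa}\Big)'=\frac{-\hat\kappa'}{\alpha^3\hat\kappa^2}\,.
\]
As $-\hat\kappa'$ is the transform of $z\kappa(z)$, it follows that
\begin{equation}\label{eq:mean}
\frac{3\Phi(x)}{\Phi'(x)}-x=\frac{\int_0^xz\kappa(z)\Lambda(x-z)\dd z}{\int_0^x\kappa(z)\Lambda(x-z)\dd z}\,,\qquad x>0\,.
\end{equation}
The right side is the mean of the density proportional to $\kappa(z)\Lambda(x-z)$. For $x<x'$, log-concavity shows that $\Lambda(x-z)/\Lambda(x'-z)$ is nonincreasing in $z\in[0,x']$. These densities therefore increase with $x$ in the likelihood ratio order, and so \eqref{eq:mean} is nondecreasing in $x$. Differentiating its left side gives $3\Phi\Phi''\le2(\Phi')^2$, which is $(\Phi^{1/3})''\le0$.
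\end{proof}

\section{Optimization with $k$ revisions}\label{sec:opt}
Let $p_0=\frac12$ and define $p_{n+1}\in(0,p_n)$ and $\beta_n$ by
\begin{equation}\label{eq:beta}
3p_{n+1}^2+2p_{n+1}^3=3p_n^2-2p_n^3\,,\qquad\beta_n=1-3p_n^2-2p_n^3\,.
\end{equation}
Then $\beta_0=0$, $\beta_n=(1+p_n)^2(1-2p_n)$ and $\beta_{n+1}=\beta_n+4p_n^3$. Dividing the recursion by $p_n+p_{n+1}$ gives $3(p_n-p_{n+1})=2(p_n^2-p_np_{n+1}+p_{n+1}^2)$, or equivalently
\[
\frac1{p_{n+1}}-\frac1{p_n}=\frac23\Big(\frac{p_n}{p_{n+1}}+\frac{p_{n+1}}{p_n}-1\Big)\ge\frac23\,.
\]
Hence $p_n\to0$ and $p_{n+1}/p_n\to1$, so that $p_n\sim3/(2n)$ and $1-\beta_n\sim27/(4n^2)$.

\begin{theorem}\label{thm:main}
Fix $h,d>0$ and an input $J$ as in Section \ref{sec:model}. Then for every integer $k\ge0$,
\begin{equation}\label{eq:main1}
\inf_{\tau,r,K}\frac{\bar C-C_k}{\bar C-C_\infty}=\beta_{\lfloor k/2\rfloor}\,,
\end{equation}
and for every integer $k\ge2$,
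\begin{equation}\label{eq:main2}
1+\frac{1-\beta_k}{35}\le\sup_{\tau,r,K}\frac{C_k}{C_\infty}\le\frac1{\beta_{\lfloor k/2\rfloor}}\,.
\end{equation}
\end{theorem}

The proof has two parts. The first constructs a policy, and the second constructs models in which no policy does substantially better.

\subsection*{Part I: The guarantee}
\begin{lemma}\label{lem:policy}
For every $b>0$ and $n\ge0$ there is a policy $\pi_n$ with $2n$ revisions, using only the rates $\rho$ and $r$, whose gain from any initial level $v>0$ is at least $\beta_n[\Phi(b)-\Phi(b-v)]$.
\end{lemma}

\begin{proof}
Let $\pi_0\equiv r$, and suppose that $\pi_n$ has been constructed. The function $\delta\mapsto\Phi(b+\delta)-\delta\Phi'(b+\delta)$ has derivative $-\delta W(b+\delta)$, so it decreases from $\Phi(b)$ to $-\infty$. Choose $\delta>0$ at which it equals $\beta_n\Phi(b)$, and put
\[
H(t)=\delta\Phi'(t)-\Phi(t)\,,\qquad g(x)=\beta_n\Phi(b)+H(b+\delta-x)\,.
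\]
Then $g(0)=0$ and $g=\beta_n\Phi(b)$ on $[b+\delta,\infty)$. By \eqref{eq:APhi}, $\cA g(x)=x-b$ on $(0,b+\delta]$.

\smallskip\noindent\emph{Step 1: there is $z\in(0,b]$ with $g(z)\ge\beta_{n+1}\Phi(b)$.}
Let $f=(\Phi/\Phi(b))^{1/3}$, which is concave by Theorem \ref{thm:concave}. Note that $H=\Phi(b)f^2(3\delta f'-f)$. Put $p=\delta f'(b+\delta)>0$ and $l=f(b+\delta)-p$. Concavity gives $l\ge f(b)=1$, and the choice of $\delta$ reads
\[
(l+p)^2(l-2p)=\beta_n\,.
\]
In particular $l\ge2p$. If $p<p_n$, the left side would be at least $(1+p)^2(1-2p)>\beta_n$. Hence $p\ge p_n$.

Choose $t\in(0,b+\delta)$ with $f(t)=2p$. By concavity $\delta f'(t)\ge p$, and so
\[
H(t)\ge\Phi(b)\,4p^2(3p-2p)\ge4p_n^3\Phi(b)\,.
\]
Since $W$ is nondecreasing, $H'=\delta W-\Phi'\ge0$ on $(0,\delta]$. Thus $z=b+\delta-\max\{t,\delta\}$ has the required property.

\smallskip\noindent\emph{Step 2: the policy.}
Let $\pi_{n+1}$ use the rate $r$ until $Y\le z$, which may take no time. Then it uses the rate $\rho$ until $Y$ hits zero or exceeds $b+\delta$. In the latter case it continues with $\pi_n$. This takes $2n+2$ revisions. The stretch at rate $\rho$ has finite mean length, and by Wald's identity it ends at a level with a finite second moment. Hence $\pi_{n+1}$ is a policy.

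The first stretch has zero gain. By \eqref{eq:dynkin}, the second has gain
\[
g(v\wedge z)-\beta_n\Phi(b)P(\text{it ends by exceeding }b+\delta)\,.
\]
From any level above $b$, the policy $\pi_n$ gains at least $\beta_n\Phi(b)$. So the total gain is at least $g(v\wedge z)$. By Step 1, this proves the claim for $v\ge z$.

\smallskip\noindent\emph{Step 3: initial levels $v<z$.}
Let $g_*(x)=\Phi(b)-\Phi(b-x)$. For $0<x<b$ and $s=b-x$,
\[
\frac{g'(x)}{g_*'(x)}=\frac{\Phi'(s+\delta)-\delta W(s+\delta)}{\Phi'(s)}
=1-\int_0^\delta\Big[\frac{W(s+\delta)}{W(s+u)}-1\Big]\frac{W(s+u)}{\Phi'(s)}\dd u\,.
\]
Both factors in the integrand are nonnegative, and both are nonincreasing in $s$ by \eqref{eq:logconcave}. For the second factor, note that its reciprocal is $\int_u^\infty W(s+u-y)/W(s+u)\,\dd y$. Therefore $g'/g_*'$ is nonincreasing on $(0,b)$. Since $g(0)=g_*(0)=0$, the ratio $g/g_*$ is nonincreasing on $(0,b]$. Hence
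\[
\frac{g(v)}{g_*(v)}\ge\frac{g(z)}{g_*(z)}\ge\frac{g(z)}{\Phi(b)}\ge\beta_{n+1}\,,
\]
which completes the induction.
\end{proof}

\begin{corollary}\label{cor:dynamic}
Equality holds in \eqref{eq:upper}, $C_\infty<\bar C$, and $\Gamma_k\ge\beta_{\lfloor k/2\rfloor}\Gamma_\infty$ for every $k$. If $K\to\infty$ with everything else fixed, then
\[
C_0\sim2\sqrt{hmK/EV}\,,\qquad C_\infty\sim\sqrt{2hmK/EV}\,,
\]
so that $C_0/C_\infty\to\sqrt2$.
\end{corollary}

\begin{proof}
The first sentence follows from Lemmas \ref{lem:reduction} and \ref{lem:policy}, because $\beta_n\to1$. As $b\to\infty$, dominated convergence and \eqref{eq:last} give $\Gamma_0(b)\sim b^2EV/(4m)$. Likewise $\Gamma_\infty(b)\sim b^2EV/(2m)$, since $\Phi(b)-\Phi(b-V)$ lies between $V\Phi'(b-V)$ and $V\Phi'(b)$. Now use $\Gamma_k(b_k)+Ab_k=A\zeta+K/h$.
\end{proof}

Write $\beta=\beta_{\lfloor k/2\rfloor}$. Since $b_k\ge b_\infty$, we have
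\[
\Gamma_k(b_k)\ge\Gamma_k(b_\infty)\ge\beta\Gamma_\infty(b_\infty)\,.
\]
By \eqref{eq:Ck}, the infimum in \eqref{eq:main1} is at least $\beta$. For $k\ge2$, convexity of $\Gamma_\infty$ and $\Gamma_\infty(0)=0$ give
\[
\Gamma_k(b_\infty/\beta)\ge\beta\Gamma_\infty(b_\infty/\beta)\ge\Gamma_\infty(b_\infty)\ge A(\bar b-b_\infty/\beta)\,.
\]
Thus $b_k\le b_\infty/\beta$, which implies the upper bound in \eqref{eq:main2}.

\subsection*{Part II: The matching bound}
The next lemma bounds the gain of all policies with $k$ revisions. One should think of $w_j$ as a rescaled bound on the gain when $j$ revisions are left.

\begin{lemma}\label{lem:verify}
Let $b>0$ satisfy $\epsilon\equiv ab/m\le1$, and let $\omega\ge0$. Let $w_0=0,w_1,\dots,w_k$ be bounded continuous functions on $[0,\infty)$. Suppose that for $1\le j\le k$ and $\theta\in[0,1]$ there is a function $g=g_{j,\theta}$, jointly continuous in $(\theta,x)$, such that
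\begin{enumerate}
\item[(i)] $w_{j-1}\le g\le w_j$;
\item[(ii)] $g$ is constant on $[2,\infty)$, $|g'|\le6$, and $g'$ is Lipschitz with constant $6$;
\item[(iii)] $g''(x)-(1-\theta)\epsilon g'(x)+6\theta(1-x)\le\omega$ for almost every $x$.
\end{enumerate}
Then, with $e=\omega+18E[(Z/b)\wedge1]$,
\[
\frac{6m}{b^3}\Gamma_k(b)\le Ew_k(V/b)+\frac{5e}{P(Z\le b)}\,.
\]
\end{lemma}

\begin{proof}
Let $G(y)=\frac{b^3}{6m}g(y/b)$. Then
\[
\cL_\theta G(bx)+\theta(b-bx)=\frac b6E\big[g''(x+Z/b)-(1-\theta)\epsilon g'(x)+6\theta(1-x)\big]\,.
\]
By (ii), the expression in brackets is at most $18$, and it is nonpositive if $x\ge2$. By (ii) and (iii) at the point $x+Z/b$, it is also at most $\omega+12Z/b$. Hence
\begin{equation}\label{eq:super}
\cL_\theta G(y)+\theta(b-y)\le\frac{be}61_{\{y\le2b\}}\,.
\end{equation}
Take a policy with $k$ revisions. For $i<k$, apply \eqref{eq:dynkin} on $(\sigma_i,\sigma_{i+1}]$ with $j=k-i$ and with the value of $\theta$ chosen at $\sigma_i$. By (i) and \eqref{eq:super}, the gain on this interval is at most
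\[
\frac{b^3}{6m}E\big[w_{k-i}(Y_{\sigma_i}/b)-w_{k-i-1}(Y_{\sigma_{i+1}}/b)\big]
+\frac{be}6E\int_{\sigma_i}^{\sigma_{i+1}}1_{\{Y_t\le2b\}}\dd t\,.
\]
The gain on $(\sigma_k,T]$ is nonpositive by \eqref{eq:last}, since $b\le m/a$. On summing over $i$, the first terms telescope to $\frac{b^3}{6m}Ew_k(V/b)$.

For the second terms, let $\chi(y)=\int_0^y(3b-x)^+\dd x\le9b^2/2$. Then $\cL_\theta\chi(y)\le-mP(Z\le b)1_{\{y\le2b\}}$ for every $\theta$. By \eqref{eq:dynkin},
\[
E\int_0^T1_{\{Y_t\le2b\}}\dd t\le\frac{9b^2}{2mP(Z\le b)}\,,
\]
and the result follows.
\end{proof}

We apply the lemma to two families of functions. Let
\[
P_n(x)=1-(1-x)^3-3p_n^2x\,.
\]
This cubic increases from $0$ to $\beta_{n+1}$ on $[0,1-p_n]$, and then decreases to $\beta_n$ on $[1-p_n,1+p_n]$. Its derivative vanishes at $1\pm p_n$, and $P_n''(x)=6(x-1)$. Define
\[
u_0=0\,,\qquad u_{2n+1}(x)=P_n\big(x\wedge(1+p_n)\big)\,,\qquad u_{2n+2}(x)=P_n\big(x\wedge(1-p_n)\big)\,.
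\]
The shape of $P_n$ gives $0\le u_{2n+1}\le u_{2n+2}$. We also have $u_{2n}\le u_{2n+1}$ for $n\ge1$. Indeed, $P_{n-1}\le P_n$ on $[0,1-p_{n-1}]$, while on $[1-p_{n-1},1+p_n]$ the unimodal function $P_n$ is at least $\beta_n$ at both ends. Finally, $u_j=\beta_{\lfloor j/2\rfloor}$ on $[\frac32,\infty)$.

\medskip\noindent\emph{First family: $w_j=u_j$ and $\omega=\epsilon$.}
Of the two functions $u_{j-1},u_j$, let $u^{\rm o}$ have the odd index and $u^{\rm e}$ the even index. Take $g_{j,\theta}=\theta u^{\rm o}+(1-\theta)u^{\rm e}$. Conditions (i) and (ii) are immediate. Almost everywhere $(u^{\rm o})''\le6(x-1)$ and $(u^{\rm e})''\le0$. Since $g'\ge-3p_0^2>-1$, condition (iii) holds with $\omega=\epsilon$.

\medskip\noindent\emph{Second family: $w_j=u_{2j}$ and $\omega=0$, for $\epsilon\le\frac34$.}
Put $p=p_{j-1}$ and $q=p(4-\theta)/3$. Take $g_{j,\theta}=P_{j-1}$ on $[0,1-p]$ and
\[
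g_{j,\theta}(1-p+t)=\beta_j-\theta(3qt^2-t^3)\,,\qquad0\le t\le2q\,,
\]
and let it be constant thereafter. Since $q\le\frac23$ and $1-p+2q<2$, condition (ii) holds.

For (i) it suffices to show $u_{2j-1}\le g\le u_{2j}$, and the upper bound is clear. Note that $u_{2j-1}=g_{j,1}$. For $t\le2p$, the lower bound reads $\theta(3q-t)\le3p-t$. This is equivalent to $(1-\theta)t\le(1-\theta)(3-\theta)p$, which is true. For $t>2p$ it follows from $\theta q^3\le p^3$, which is the inequality of arithmetic and geometric means for $\theta$ and three copies of $(4-\theta)/3$.

For (iii), on $(0,1-p)$ the left side is $-(1-\theta)[6(1-x)+\epsilon g'(x)]\le0$. For $0<t<2q$ it equals
\[
\theta(1-\theta)\big[3\epsilon t(2q-t)-2p\big]\le\theta(1-\theta)(4p^2-2p)\le0\,,
\]
where we used $t(2q-t)\le q^2\le16p^2/9$. For $t>2q$ it is $6\theta(1-x)\le0$.

\medskip\noindent\emph{The extremal models.}
Fix $k$ and $\epsilon\in(0,\frac34]$. For large $b$, take
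\[
r=\rho+\frac{\epsilon m}b\,,\qquad\tau=\inf\{t:J_t\ge3b/2\}\,,\qquad K=h\big[A(b-\zeta)+\Gamma_k(b)\big]\,.
\]
Here $EV^2<\infty$ by the argument for \eqref{eq:wald}. By the renewal theorem, the mean time that $J$ spends in $[0,x)$ is asymptotic to $x/\rho$. Hence, as $b\to\infty$,
\[
E\tau\sim\frac{3b}{2\rho}\,,\qquad\zeta\sim\frac{3b}4\,,\qquad A\sim\frac9\epsilon\cdot\frac{b^2}{6m}\,.
\]
In particular $K>0$ for large $b$, and $K$ was chosen so that $b_k=b$.

Denote $\gamma=6m\Gamma_k(b)/b^3\ge0$ and $y=b_\infty/b\in(0,1]$. Since $V\ge3b/2$, Lemma \ref{lem:verify} with the two families gives
\begin{equation}\label{eq:gamma}
\gamma\le\beta_{\lfloor k/2\rfloor}+5\epsilon+o(1)\,,\qquad\gamma\le\beta_k+o(1)\,.
\end{equation}
By Corollary \ref{cor:dynamic}, $\Gamma_\infty(b_\infty)=\Phi(yb)=(y^3+o(1))b^3/(6m)$. Subtracting the equations which define $b_k$ and $b_\infty$ gives $A(b-b_\infty)=\Gamma_\infty(b_\infty)-\Gamma_k(b)$, that is,
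\begin{equation}\label{eq:y}
\frac9\epsilon(1-y)=y^3-\gamma+o(1)\,.
\end{equation}
Thus $y\ge1-\epsilon/9-o(1)$. By \eqref{eq:Ck} and \eqref{eq:gamma},
\[
\limsup_{b\to\infty}\frac{\bar C-C_k}{\bar C-C_\infty}=\limsup_{b\to\infty}\frac\gamma{y^3}\le\frac{\beta_{\lfloor k/2\rfloor}+5\epsilon}{(1-\epsilon/9)^3}\,.
\]
Letting $\epsilon\downarrow0$ completes the proof of \eqref{eq:main1}.

For the lower bound in \eqref{eq:main2}, take $\epsilon=\frac34$. By \eqref{eq:y},
\[
1-\gamma=1-y^3+12(1-y)+o(1)\le15(1-y)+o(1)\,.
\]
Since $m/a=4b/3$, \eqref{eq:Ck} and the second bound in \eqref{eq:gamma} give
\[
\frac{C_k}{C_\infty}=\frac{4/3+1}{4/3+y}+o(1)\ge1+\frac37(1-y)+o(1)\ge1+\frac{1-\beta_k}{35}+o(1)\,.
\]
This completes the proof of Theorem \ref{thm:main}.\hfill\rule{1ex}{1ex}

\begin{remark}\normalfont
In the extremal models $\bar b=b+\Gamma_k(b)/A\le(1+\epsilon/9+o(1))b$, which is less than $m/a$ for large $b$. By \eqref{eq:last}, $\Gamma_0(\bar b)=0$, and so $C_0=\bar C$. Therefore $k$ revisions cannot be guaranteed to close more than a fraction $\beta_{\lfloor k/2\rfloor}$ of the gap between the optimum of \cite{JK} and $C_\infty$ either.
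\end{remark}

\begin{remark}\normalfont
The infimum in \eqref{eq:main1} is approached in heavy traffic with a threshold switch-on rule. For a prescribed $\tau$ the guarantee holds but need not be sharp. In \eqref{eq:main2} we determine the order of the supremum minus one, namely $k^{-2}$, but not its exact value.
\end{remark}

\section{Two queueing examples}\label{sec:examples}
We now show that no bound like \eqref{eq:main2} holds uniformly in the input when $k=0$ or $k=1$. Let $L\ge2$ and consider an M/G/1 queue in which jobs of size $1/L$ arrive at rate $L$ and jobs of size $L$ arrive at rate $L^{-2}$. Take $h=d=1$ and $r=3$. Then
\[
\rho=1+\frac1L\,,\qquad m=\frac\rho2\,,\qquad a\ge\frac32\,,\qquad b+1\le\ell(b)\le b+2\,.
\]
In particular, the load $\rho/r$ stays between $\frac13$ and $\frac12$. Since $\int_0^t\kappa(x)\dd x\le(t+\frac12)/L$, the second equation in \eqref{eq:renewal} gives $t\le W(t)(t+\frac12)/L$. Hence
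\begin{equation}\label{eq:Wbig}
W(t)\ge L/2\,,\qquad\forall t\ge\tfrac12\,.
\end{equation}

\subsubsection*{Example 1: No revision}
Let $K=1$ and let $\tau$ be the first arrival time, as in the examples of \cite{JK}. Then $\zeta=0$ and $A\bar b=1$, while $A\le2/L$ and $EV\le2/L$. By \eqref{eq:last}, $\Gamma_0(b)\le b^2/L$, and so $b_0^2+2b_0\ge L$. On the other hand $V\ge1/L$, so Corollary \ref{cor:dynamic} and \eqref{eq:Wbig} give $\Gamma_\infty(3)\ge\Phi'(\frac52)/L\ge1$. Thus $b_\infty\le3$, and
\[
C_0\ge\sqrt L\,,\qquad C_\infty\le5\,,\qquad C_2\le10\,.
\]
An operator who cannot revise the rate must either pay for frequent setups or serve the rare large job slowly.

\subsubsection*{Example 2: One revision}
Let $N\ge4$ be an integer, $K=L=N^4$ and $\tau=\inf\{t:J_t\ge N\}$. The small jobs alone reach level $N$ in mean time $N$. Hence $E\tau\le N$, $A\le2N$, $\zeta\le N$ and $L\le A\bar b\le3L$. By \eqref{eq:Wbig}, $\Gamma_\infty(4)=\Phi(4)\ge3L$, so $b_\infty\le4$.

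Now let $b=N/2$, and consider a policy with one revision whose first rate is $\rho+s$. Define $W_s$ by the first equation in \eqref{eq:renewal} with $\rho+s$ in place of $\rho$, and define $\Phi_s$ accordingly. Being a multiple of a possibly defective renewal function, $W_s$ is nondecreasing. Therefore
\[
g(x)\equiv b\Phi_s'(2b-x)-\Phi_s(2b-x)=\int_0^{2b}(y-b)W_s(y-x)\dd y\ge0\,,\qquad x\ge0\,.
\]
As in \eqref{eq:APhi}, for $\theta=1-s/a$ we have $\cL_\theta g(x)=(x-b)1_{\{x\le2b\}}\le x-b$. Since $V\ge2b$, we have $g(V)=0$, and \eqref{eq:dynkin} shows that the gain before the revision is nonpositive. By \eqref{eq:last}, the gain after it is at most $2b^3/(27m)\le b^3$. Hence
\[
\Gamma_1(b)+Ab\le N^3/8+N^2<L\le A\bar b\,,
\]
so that $b_1>N/2$. We conclude that
\[
C_1\ge\tfrac12L^{1/4}\,,\qquad C_\infty\le6\,,\qquad C_2\le12\,.
\]

\end{document}
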